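# On the Gap between Typical and Worst-Case Inputs in Deep Random Networks with Batch Normalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a fixed input batch, the Gram matrices of a random multilayer perceptron (MLP) with batch normalization (BN) stay close to their mean-field fixed point, and the error does not grow with depth. We ask whether one network meets this prediction for all inputs at once. It does not, and we determine the error exactly. As the input ranges over a $k$-dimensional family, such as $k$ pixels of one sample, the Gram matrices at depth $L$ and width $d$ fill an explicit ellipsoid dilated by $\sqrt{kL\log\chi/d}$. Here $\chi>1$ is the rate of gradient explosion and $\log d\ll L\ll d$. If all entries may be perturbed, a perturbation of norm $1/d$ makes the Gram matrices follow any prescribed path in a neighborhood of the fixed point. The neighborhood does not shrink with the width, and the path is followed for exponentially many layers.

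## 1 Introduction

Mean field theory replaces the random Gram matrices of a network by a deterministic recursion. Without normalization, its error is governed by the ratio depth/width [3, 4]. Joudaki, Daneshmand and Bach [1] argue that BN removes this ratio. Under a geometric ergodicity assumption, they obtain an error of order $\text{width}^{-1/2}$, up to a logarithm, at all large depths. They deduce that two batches sent through the same network end with nearly the same Gram matrix [1, Corollaries 2 and 4].

In these statements the inputs are chosen before the weights. A network, however, is drawn once and then applied to every input. Our question is: *which Gram matrices does a single deep BN network produce as its input varies?* We show that the ratio depth/width returns:

$$\text{worst error over $k$ input parameters}\ \approx\ \|\Lambda\|_{op}^{1/2}\sqrt{k\log\chi\cdot\frac{\text{depth}}{\text{width}}}. \tag{1}$$

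Here $\Lambda$ is the covariance of the Gram fluctuations for one input. The two best-known effects of BN at initialization, stable Gram matrices and exploding gradients, thus meet in one formula.

### 1.1 Our contributions

We assume that the mean-field fixed point is linearly stable, and we verify this for standard activations. We do not assume ergodicity. We prove:

- The Gram matrices of a low-dimensional family of inputs have an ellipsoidal limit shape, with the sharp constant in (1).
- Up to exponentially large depth, mean field theory is accurate uniformly on such a family if and only if depth/width tends to zero.
- For standard monotone activations, a tiny change of the input controls the Gram matrices of exponentially many layers simultaneously.

## 2 Motivation

Yang et al. [2] developed the mean field theory of BN. They found its symmetric fixed point, linearized the recursion there, and computed the rate $\chi$ at which squared gradients grow. Daneshmand et al. [5] gave finite-width bounds for linear activations, and [1] treats non-linear ones. All of these results concern fixed inputs. Guarantees against adversarial inputs, or over a whole data manifold, need bounds that are uniform in the input.

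For networks without BN, uniform upper bounds are known for the neural tangent kernel. Buchanan et al. [6] prove them for ReLU when the width is polynomial in the depth. Zhou et al. [7] prove them for smooth activations, with a constant exponential in the depth. On the side of instability, Poole et al. [8] showed at infinite width that chaotic networks stretch curves exponentially. Soleymani et al. [9] construct weights for which a BN network has an exponentially large Lipschitz constant.

Instability alone does not answer our question, since representations can be far apart while their Gram matrices agree. To our knowledge, neither the sharp uniform error nor the simultaneous control of many layers has been obtained before. The general idea that chaos can be steered by small perturbations is due to Ott, Grebogi and Yorke [10]. Their controller acts repeatedly along the orbit, whereas ours acts only on the input.

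## 3 Problem settings and background

**Notation.** The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|\cdot\|_{op}$ is the operator norm. Sym is the space of symmetric $n\times n$ matrices. The batch size $n\ge4$ is fixed, $m=n-1$, and $P=I_n-\frac1n\mathbf 1\mathbf 1^\top$. Constants $C,c>0$ may change from line to line and never depend on width or depth. The width $d$ is always larger than such a constant.

**Setup.** Let $\phi(z)=\sqrt n\,Pz/\|Pz\|$ be batch normalization, with $\phi(z)=0$ if $Pz=0$. The activation $\sigma$ is locally Lipschitz, $C^1$ outside a finite set, and non-constant on $[-\sqrt m,\sqrt m]$. Put $\psi=\sigma\circ\phi$, acting on rows. For an input $x_0=x\in\mathbb R^{d\times n}$, define

$$x_{\ell+1}=\psi(W_\ell x_\ell),\qquad G_\ell(x)=\tfrac1d\,x_\ell^\top x_\ell,$$

where the $W_\ell$ are $d\times d$ with independent $\mathcal N(0,1/d)$ entries. This is the chain of [1], observed after the activation.

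Call $G\in\mathrm{Sym}$ *non-degenerate* if it is positive definite on $\mathbf 1^\perp$. For such $G$, the mean-field map is

$$F(G)=\mathbb E\,\psi(z)\psi(z)^\top,\qquad z\sim\mathcal N(0,PGP).$$

The matrix $G_*=F(I_n)$ satisfies $PG_*P=\upsilon P$ for some $\upsilon>0$, so it is a fixed point. With $g\sim\mathcal N(0,P)$, define two operators on Sym and one number:

$$A=DF(G_*),\qquad \Sigma=\operatorname{Cov}\big(\psi(g)\psi(g)^\top\big),\qquad \chi=\frac{\mathbb E\|P\,D\psi(g)\|^2}{\mathbb E\|P\psi(g)\|^2}.$$

The number $\chi$ is the gradient explosion rate of [2, Theorem 3.9], and $\chi>1$. We write $\lambda=\frac12\log\chi$.

Let $\mathcal H$ be the range of $\Sigma$. The values of $F$, and the Gram matrices of all layers with non-zero batch variances, lie in $G_*+\mathcal H$.

**Families of inputs.** Let $\Pi_x$ be the orthogonal projector onto the column space of $xP$. We measure the separation of two batches by

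$$s(x,y)=m-\operatorname{tr}(\Pi_x\Pi_y)\in[0,m].$$

Fix a compact set $\mathcal K$ of non-degenerate matrices $G$ with $F^j(G)\to G_*$. A *$k$-dimensional family* is a map $t\mapsto x(t)$ on $[0,1]^k$ such that

$$G_0(x(t))\in\mathcal K,\qquad \|x(t)-x(t')\|\le d\,\|t-t'\|,\qquad s(x(t),x(t'))\ge d^{-2}\|t-t'\|^2 .$$

## 4 Why does depth come back?

We first give a heuristic account. Near $G_*$, the deviation $\Delta_\ell=G_\ell-G_*$ obeys $\Delta_{\ell+1}\approx A\Delta_\ell+\xi_{\ell+1}$, where the noise has covariance $\Sigma/d$. For one input, $\Delta_L$ is therefore nearly Gaussian with covariance $\Lambda/d$, where

$$\Lambda=\sum_{j\ge0}A^j\,\Sigma\,(A^*)^j .$$

Each layer multiplies small distances between inputs by $e^\lambda$. A $k$-dimensional family should thus contain about $e^{k\lambda L}$ inputs that look independent at depth $L$. That many Gaussian samples fill the ellipsoid $\sqrt{2k\lambda L/d}\;\mathcal E$, where

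$$\mathcal E=\{\Lambda^{1/2}v:\ \|v\|\le1\}.$$

A proof must overcome two obstacles. All inputs share the same weights, and BN is singular at zero variance, so its derivative has heavy tails.

## 5 Main results

### 5.1 Stability assumption

**Assumption 1.** The spectral radius of $A$ is less than one.

Under this assumption $\Lambda$ is finite, and the basin of $G_*$ is an open set containing $I_n$. The next proposition, which rests on the linearization in [2], covers all activations listed in [1].

**Proposition 1.** *Assumption 1 holds for the identity and relu for every $n\ge4$. It holds for tanh, sigmoid, sin, selu and celu, with their default parameters, for all sufficiently large $n$.*

### 5.2 The limit shape

**Theorem 2.** *Let Assumption 1 hold and let $1\le k\le n-2$. For every $\varepsilon>0$ there are $C,c>0$, depending only on $n,\sigma,\mathcal K,\varepsilon$, with the following property. For every $k$-dimensional family and every $L$ with $C\log d\le L\le cd$, with probability at least $1-e^{-cL}$, the set*

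$$\sqrt{\frac{d}{kL\log\chi}}\ \Big\{G_L(x(t))-G_*:\ t\in[0,1]^k\Big\}$$

*is within Hausdorff distance $\varepsilon$ of $\mathcal E$.*

Taking the largest norm in both sets gives (1). The limit depends on the family only through its dimension.

### 5.3 Steering all layers at once

Call $\sigma$ *monotone* if it is non-decreasing and $\sigma(b)-\sigma(a)\ge c(b-a)$ for $0\le a\le b\le\sqrt n$. All activations in Proposition 1 except sin are monotone.

**Theorem 3.** *Let Assumption 1 hold and let $\sigma$ be monotone. For every $\varepsilon\in(0,1)$ there is $r_0>0$, and for every $r\in(0,r_0]$ there are $C,c>0$, with the following property. Let $G_0(x)\in\mathcal K$, and let $\Gamma_1,\Gamma_2,\dots\in G_*+\mathcal H$ be any sequence with $\|\Gamma_\ell-G_*\|\le r$. With probability at least $1-e^{-cd}$, there is an input $y$ with $\|y-x\|\le1/d$ such that*

$$\|G_\ell(y)-\Gamma_\ell\|\le\varepsilon r\qquad\text{for all }\ C\log d\le\ell\le e^{cd}.$$

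The input has only $nd$ entries, yet it meets exponentially many constraints. A constant sequence holds the network away from its attracting fixed point. An alternating sequence produces an oscillation, although all nearby mean-field orbits converge.

**Proof sketch.** For the outer bound in Theorem 2, we apply a Sobolev inequality to an exponential of the noise. For the inner bound, we show that nearby inputs separate at rate $\chi$ and then decorrelate. Among many decorrelated inputs, one layer gives any prescribed small noise to a predictable fraction. For Theorem 3 we repeat this selection at every layer, and an energy estimate shows that separation renews the supply of inputs faster than selection spends it.

## 6 Consequences

**Corollary 4.** *Let Assumption 1 hold, let $1\le k\le n-2$, and let $C\log d\le L\le e^{cd}$. Every $k$-dimensional family satisfies*

$$\sup_t\ \mathbb E\|G_L(x(t))-G_*\|\le Cd^{-1/2}.$$

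*In contrast, with probability at least $1-e^{-c\min(L,d)}$,*

$$c\min\{1,\sqrt{L/d}\}\le\sup_t\|G_L(x(t))-G_*\|\le C\min\{1,\sqrt{L/d}\}.$$

One pixel is enough to produce this gap.

**Corollary 5.** *Let Assumption 1 hold, let $G_0(x)\in\mathcal K$, and let the rows of $x$ have norm at most $d^{1/4}$. Form $x(t)$ by adding $t_1,\dots,t_k\in[0,1]$ to $k\le n-2$ distinct entries of $x$. Then Theorem 2 and Corollary 4 apply. For the identity activation, $\mathcal E$ is a ball in $\mathcal H=\{B:B=PBP,\ \operatorname{tr}B=0\}$. In that case, if $\log d\ll L\ll d$, then in probability*

$$\frac dL\,\sup_t\|G_L(x(t))-G_*\|^2\ \longrightarrow\ k\,\frac{n(n+1)}{2(n-1)}\,\log\frac{n-2}{n-3}.$$

## 7 Proof of main theorems

### Main tools

Besides the inequalities of Hoeffding, Bernstein and Paley–Zygmund, we use four standard facts.

**(T1)** For a standard Gaussian vector $g$ and a Borel set $\mathcal S$, we have $\mathbb P\{\operatorname{dist}(g,\mathcal S)\ge u\}\le e^{-u^2/4}/\mathbb P\{g\in\mathcal S\}$ [11].

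**(T2)** For $d$ i.i.d. points in a fixed dimension, the empirical and true probabilities of all half-spaces differ by at most $u$, with probability at least $1-Ce^{-cd}$. The constants depend only on $u$ and the dimension [12].

**(T3)** If $p>k$ and $u$ is Lipschitz on $[0,1]^k$, then $\sup|u|^p\le C\big(\int|u|^p\big)^{1-k/p}\big(\int|u|^p+\|\nabla u\|^p\big)^{k/p}$ [13].

**(T4)** If $a>1$, the mean of $d$ i.i.d. copies of $Y$ is within $Cd^{-\min(1/2,\,1-1/a)}\|Y\|_{L^a}$ of $\mathbb EY$ in $L^a$. This follows from the Marcinkiewicz–Zygmund inequality.

### 7.1 One input

Let the columns of $U\in\mathbb R^{n\times m}$ be an orthonormal basis of $\mathbf 1^\perp$. To a batch $x$ with Gram matrix $G$ we attach $X=\upsilon^{-1/2}xU$ and $H_X=X^\top X/d$. Thus $H_X=I_m$ when $G=G_*$. For $z\in\mathbb R^m$ put

$$f(z)=\upsilon^{-1/2}U^\top\psi(Uz),\qquad q(z)=\psi(Uz)\psi(Uz)^\top .$$

A prime denotes a quantity after one more layer. The rows $z_i$ of $WX$ are i.i.d. $\mathcal N(0,H_X)$, the rows of $X'$ are $f(z_i)$, and $G'=\frac1d\sum_iq(z_i)$. The *noise* is $\xi=G'-F(G)$, and $\xi_\ell=G_\ell-F(G_{\ell-1})$. Since $q$ is bounded,

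$$\mathbb P\{\|\xi\|>u\}\le Ce^{-cdu^2}. \tag{2}$$

Both $f$ and $q$ are bounded, homogeneous of degree zero, and $C^1$ off a closed null set. Both satisfy

$$\|f(z)-f(\tilde z)\|\le C\|z-\tilde z\|/\|z\|,\qquad \|Df(z)\|\le C/\|z\|. \tag{3}$$

From now on $g\sim\mathcal N(0,I_m)$, so $\mathbb E\|g\|^{-a}<\infty$ for $a<m$. The map $f$ commutes with permutations of the batch, which act irreducibly on $\mathbf 1^\perp$. Hence

$$\mathbb Ef(g)=0,\qquad \mathbb Ef(g)f(g)^\top=I_m,\qquad \mathbb E\,Df(g)^\top Df(g)=\chi I_m. \tag{4}$$

**Lemma 6.** *There are $\beta_0>0$, $\rho<1$ and a compact neighborhood $\mathcal K_1$ of $G_*$, consisting of non-degenerate matrices, with the following property. If $G_0\in\mathcal K$ and $\|\xi_j\|\le\beta_0$ for all $j\le\ell$, then $G_\ell\in\mathcal K_1$ and*

$$\|G_\ell-G_*\|\le C\rho^\ell+C\sum_{j\le\ell}\rho^{\ell-j}\|\xi_j\| .$$

*Proof.* The map $F$ is smooth. It preserves non-degeneracy by (4), because non-degenerate Gaussian laws are equivalent. By Assumption 1, it is a $\rho$-contraction on a ball around $G_*$ in a suitable norm. By compactness, a fixed iterate of $F$ maps $\mathcal K$ into the ball of half the radius. For small $\beta_0$, the perturbed orbit stays near the exact one until that time, so it enters the ball. It then remains there, and contraction gives the bound. ∎

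We will tilt the law of a layer. For $\theta\in\mathrm{Sym}$, let $K_G(\theta)=\log\mathbb E\exp\langle\theta,q(z_1)-F(G)\rangle$. Let $\mathbb P_\theta$ have density $\exp(d\langle\theta,\xi\rangle-dK_G(\theta))$ with respect to $\mathbb P$. Under $\mathbb P_\theta$ the rows remain i.i.d. Boundedness of $q$ gives $0\le K_G(\theta)\le C\|\theta\|^2$. As $(G,\theta)\to(G_*,0)$, it also gives

$$K_G(\theta)=\tfrac12\langle\theta,\Sigma\theta\rangle+o(\|\theta\|^2),\qquad \mathbb E_\theta\,\xi=\Sigma\theta+o(\|\theta\|). \tag{5}$$

### 7.2 The outer bound

Fix $p=m-\frac12$, so that $\max(2,k)<p<m$. A dot denotes a directional derivative in the input.

**Lemma 7.** *There is a Euclidean norm $\|\cdot\|_*$ on $m\times m$ matrices such that*

$$N^2=\|\dot X\|^2/d+\|X^\top\dot X/d\|_*^2$$

*has the following properties.*

*(a) If $G\in\mathcal K_1$ and $\|\theta\|\le1$, then $\mathbb E_\theta N'^p+\mathbb E_\theta\|\dot\xi\|^p\le CN^p$.*

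*(b) For each $\varepsilon>0$ there is $\delta>0$ such that $\mathbb E_\theta N'^p\le e^{p(\lambda+\varepsilon)}N^p$ whenever $\|G-G_*\|\le\delta$, $\|\theta\|\le\delta$ and $d$ is large.*

*Proof.* Put $B=X^\top\dot X/d$ and $M=H_X^{-1}B$. The rows of $W\dot X$ are $\dot z_i=M^\top z_i+\zeta_i$. Here $\zeta_i$ is a centered Gaussian independent of $z_i$, also under $\mathbb P_\theta$, and $\mathbb E\|\zeta_i\|^2\le\|\dot X\|^2/d$. By (3), both $\dot X'_i=Df(z_i)\dot z_i$ and $Dq(z_i)\dot z_i$ are bounded by $C(\|M\|+\|\zeta_i\|/\|z_i\|)$, which has $L^p$ norm at most $CN$. The derivative of $F(G)$ is $O(\|B\|)$. This proves (a).

Define $\mathcal A(M)=\mathbb E\,f(g)\big(Df(g)M^\top g\big)^\top$. By (4) and dominated convergence, as $\delta\to0$,

$$\mathbb E_\theta\|\dot X_i'\|^2\le(\chi+o(1))\|\dot X\|^2/d+C_0\|B\|^2,\qquad \mathbb E_\theta B'=\mathcal A(B)+o(\|B\|). \tag{6}$$

We claim that $\mathcal A$ has spectral radius less than $\sqrt\chi$. Let $\bar F(H)=\mathbb Ef(z)f(z)^\top$ for $z\sim\mathcal N(0,H)$. Differentiating along $z=(I+tM)^\top g$ gives

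$$\mathcal A(M)+\mathcal A(M)^\top=D\bar F(I)[M+M^\top].$$

So $\mathcal A$ preserves the antisymmetric matrices and acts on the quotient as $D\bar F(I)$. That operator has the same non-zero eigenvalues as $A$, all of modulus less than one.

The antisymmetric matrices form the exterior square of the standard representation of $S_n$, which is absolutely irreducible [14, Proposition 3.12]. So $\mathcal A$ acts on them as a scalar $a$. For an antisymmetric $M$ of unit norm, Cauchy–Schwarz and (4) give

$$a^2=\big(\mathbb E\langle M^\top f(g),Df(g)M^\top g\rangle\big)^2\le\mathbb E\|Df(g)M^\top g\|^2 .$$

Sum over an orthonormal basis of such $M$, for which $\sum M^\top gg^\top M=\frac12(\|g\|^2I-gg^\top)$. Homogeneity and $\mathbb E\|g\|^{-2}=1/(m-2)$ give

$$m(m-1)\,a^2\le\mathbb E\,\|g\|^2\|Df(g)\|^2=(m-2)\,m\chi .$$

This proves the claim.

We can therefore choose a Euclidean norm in which $\mathcal A$ has norm less than $\sqrt\chi$. Scale it so that $C_0\|B\|^2+\|\mathcal AB\|_*^2\le\chi\|B\|_*^2$. By (6) and (T4), the $L^{p/2}$ norm of $N'^2$ is at most $(\chi+o(1))N^2$ as $\delta\to0$ and $d\to\infty$. This proves (b). ∎

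Fix $\varepsilon\in(0,1)$ and a small $\delta\le1$ for which (b) holds. Let $\Omega_\ell$ be the event that $\|\xi_j(t)\|\le\beta$ for all $j\le\ell$ and all $t$. By Lemma 6, we can choose constants $\beta\le\beta_0$ and $j_0$ so that on $\Omega_\ell$ we have $\|G_j(t)-G_*\|\le\delta$ for $j_0\le j\le\ell$.

**Lemma 8.** *Let $\ell\le d$ and $\|\theta_j\|\le\delta$. Let $\bar K_j$ be the supremum of $K_G(\theta_j)$ over $G\in\mathcal K_1$ if $j\le j_0$, and over $\|G-G_*\|\le\delta$ otherwise. Then $Z(t)=d\sum_{j\le\ell}\langle\theta_j,\xi_j(t)\rangle$ satisfies*

$$\mathbb E\Big[\mathbf 1_{\Omega_{\ell-1}}\sup_te^{Z(t)}\Big]\le Cd^{3k}\exp\Big(k(\lambda+\varepsilon)\ell+d\sum_j\bar K_j\Big).$$

*Proof.* We first check regularity. Suppose $X_j(t)$ is Lipschitz in $t$, with Gram matrices in $\mathcal K_1$. Each $z_i(t)$ then has a uniformly bounded density. Restrict to $\|W_j\|\le R$ and take a grid of mesh $h$. The probability that $z_i$ vanishes somewhere is $O(h^{m-k})$, hence zero. By induction, $X_j$ and $\xi_j$ for $j\le\ell$ are almost surely Lipschitz on $\Omega_{\ell-1}$. By Fubini's theorem, the chain rule used in Lemma 7 holds almost surely for almost every $t$.

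Put $E=\exp(d\sum\bar K_j)$, and integrate out the layers from last to first. Each layer contributes at most $e^{d\bar K_j}$ times an expectation under $\mathbb P_{\theta_j}$. Use Lemma 7(a) for $\dot\xi_j$ and for the first $j_0$ layers, and Lemma 7(b) for the other layers before $j$. Since initially $N\le Cd$, we get

$$\mathbb E\,\mathbf 1_{\Omega_{\ell-1}}e^{Z(t)}\le E,\qquad \mathbb E\,\mathbf 1_{\Omega_{\ell-1}}e^{Z(t)}\|\dot\xi_j(t)\|^p\le Cd^pe^{p(\lambda+\varepsilon)\ell}E .$$

Now $|\dot Z|\le d\sum_j\|\dot\xi_j\|$, a sum of at most $d$ terms. Apply (T3) to $u=e^{Z/p}$, and then apply Hölder's inequality to the expectation. ∎

**Proof of the outer bound in Theorem 2.** Take $L\ge C\log d$ so that the prefactor in Lemma 8 is at most $e^{\varepsilon L}$, and take $L/d$ small.

First let $\theta_\ell=\pm\sqrt{L/d}\,e$, with $e$ in an orthonormal basis of Sym, and let the other $\theta_j$ vanish. Markov's inequality gives a constant $C_1$, depending only on $n$ and $\sigma$, such that for $\ell\le L$

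$$\mathbb P\big\{\Omega_{\ell-1},\ \sup_t\|\xi_\ell(t)\|>C_1\sqrt{L/d}\big\}\le Ce^{-L}.$$

We may assume $C_1\sqrt{L/d}\le\beta$. Summing over the first layer at which the bound fails, we find that $\|\xi_\ell(t)\|\le C_1\sqrt{L/d}$ for all $\ell\le L$ and all $t$, with probability at least $1-CLe^{-L}$.

On this event, Lemma 6 gives $\|G_\ell(t)-G_*\|\le C\sqrt{L/d}$ for $L/2\le\ell\le L$. Expand $F$ to first order in the last $T$ layers. For a large constant $T$ and small $L/d$, uniformly in $t$,

$$\Big\|G_L(t)-G_*-\sum_{j<T}A^j\xi_{L-j}(t)\Big\|\le C\rho^T\sqrt{L/d}+CL/d\le\varepsilon\sqrt{L/d}. \tag{7}$$

Next fix a unit vector $e\in\mathrm{Sym}$. Put $V=\langle e,\Lambda e\rangle+\varepsilon$ and $y=\sqrt{2V(k\lambda+(k+2)\varepsilon)}$. Choose

$$\theta_{L-j}=(y/V)\sqrt{L/d}\,(A^*)^je\quad\text{for } j<T,$$

and let the other $\theta_j$ vanish. By (5), $d\sum\bar K_j\le Ly^2/(2V)$ if $\delta$ was chosen small enough. Lemma 8 and Markov's inequality give

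$$\mathbb P\Big\{\Omega_{L-1},\ \sup_t\Big\langle e,\sum_{j<T}A^j\xi_{L-j}(t)\Big\rangle>y\sqrt{L/d}\Big\}\le e^{-\varepsilon L}.$$

As $\varepsilon\to0$, $y$ tends uniformly to $\sqrt{2k\lambda\langle e,\Lambda e\rangle}$, the support function of $\sqrt{k\log\chi}\,\mathcal E$. The rescaled deviations are bounded, so a union bound over a finite net of directions $e$ finishes the proof. ∎

### 7.3 Two inputs separate

Write $s=s(X,Y)$ and $s'=s(X',Y')$. Since $\Pi_Y\succeq YY^\top/\|Y\|_{op}^2$,

$$s(X,Y)\ge\frac{\|(I-\Pi_X)Y\|^2}{d\,\|H_Y\|_{op}}. \tag{8}$$

**Lemma 9.** *(a) If both Gram matrices lie in $\mathcal K_1$, then $s'\ge cs$ with probability at least $1-e^{-cd}$.*

*(b) For $\varepsilon,\eta\in(0,1)$ there are $\delta,s_0,c>0$ and $\kappa>1$ with the following property. If both Gram matrices are within $\delta$ of $G_*$, then with probability at least $1-e^{-cd}$,*

$$s'\ge\min(\kappa s,\ m-\eta),\qquad\text{and}\qquad s'\ge\chi e^{-\varepsilon}s\ \text{ if } s\le s_0 .$$

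*Proof.* Assume $s>0$, and let $z,\tilde z$ be corresponding rows of $WX$ and $WY$. Write $\tilde z=H^{1/2}g$ with $H=H_Y$. Then $g=\mu+\zeta$, where $\mu=\mathbb E[g\mid z]$ and $\zeta\sim\mathcal N(0,S)$ is independent of $z$. The matrix $S=H^{-1/2}Y^\top(I-\Pi_X)YH^{-1/2}/d$ has eigenvalues $s_i\in[0,1]$ and trace $s$.

*Step 1: the conditional variance.* As in [15], we expand a function $h$ in orthonormal Hermite polynomials, here in an eigenbasis of $S$. Mehler's formula gives

$$\omega_h(S):=\mathbb E\big\|h(g)-\mathbb E[h(g)\mid z]\big\|^2=\sum_{\alpha\ne0}\|h_\alpha\|^2\Big(1-\prod_i(1-s_i)^{\alpha_i}\Big). \tag{9}$$

With $y_\alpha=\sum_i\alpha_is_i$, the bracket lies between $\max(y_\alpha/|\alpha|,\ y_\alpha-y_\alpha^2/2)$ and $y_\alpha$.

The degree-$j$ part $f_{(j)}$ of $f$ commutes with permutations. Hence $\mathbb E\,Df_{(j)}^\top Df_{(j)}=j\pi_jI_m$, where $\pi_j=\mathbb E\|f_{(j)}\|^2/m$. In any orthonormal basis this says $\sum_{|\alpha|=j}\alpha_i\|f_\alpha\|^2=j\pi_j$. By (4), $\sum_{j\ge1}\pi_j=1$ and $\sum j\pi_j=\chi$. Since $f$ is not linear, this recovers $\chi>1$. The bounds on the bracket now give

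$$\omega_f(S)\ge s,\qquad \omega_f(S)/s\to\chi\ \text{ uniformly as } s\to0 .$$

The first inequality is strict when $0<s<m$. To see this, suppose equality holds. Then for every $\alpha$ with $|\alpha|\ge2$ and $f_\alpha\ne0$, the $s_i$ on the support of $\alpha$ are all $0$ or all $1$. Since $S\ne0,I$, the coordinates split into two non-empty groups with $f(a,b)=f_1(a)+f_2(b)$. Thus $f(a,b)-f(\tilde a,b)$ does not depend on $b$. By (3) it tends to zero as $\|b\|\to\infty$. So $f$ does not depend on $a$, which contradicts (4). By compactness, $\omega_f(S)/s$ is bounded away from $1$ on $0<s\le m-\eta/2$.

The function we need is $h=f\circ H^{1/2}$. The upper bound on the bracket gives

$$\big|\omega_h(S)^{1/2}-\omega_f(S)^{1/2}\big|\le\big(s\,\mathbb E\|Dh(g)-Df(g)\|^2\big)^{1/2}=o(\sqrt s)\quad\text{as }H\to I,$$

by dominated convergence. The lower bound gives $\omega_h(S)\ge\operatorname{tr}(SB_h)$, where $B_h=\sum_{j\ge1} j^{-1}\mathbb E\,Dh_{(j)}^\top Dh_{(j)}$. This matrix is continuous in $h\in L^2$. It is positive definite because, by (4), $h$ is not constant along any direction. Hence $\omega_h(S)\ge cs$ on $\mathcal K_1$.

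*Step 2: finite width.* We show, in the manner of the small-ball method [16], that for each $\gamma>0$, with probability at least $1-e^{-cd}$,

$$\|(I-\Pi_{X'})Y'\|^2/d\ge\omega_h(S)-\gamma s. \tag{10}$$

Fix a coordinate $u$ and put $R=(f_u(\tilde z)-\mathbb E[f_u(\tilde z)\mid z])/\sqrt s$. By (3), $\|h(g)-h(\mu)\|\le C\|\zeta\|/\|g\|$. Hölder's inequality and $m\ge3$ then give $\mathbb E|R|^{5/2}\le C$.

Let $b$ be any function of $z$, and let $\bar b$ be $b$ clipped to $[-J,J]$. If $|R|\le J$, then $(R-\bar b)^2\le\min((R-b)^2,4J^2)$. Otherwise $(R-\bar b)^2\le4R^2$. Since $\mathbb E(R-\bar b)^2\ge\mathbb ER^2$,

$$\mathbb E\min\big((R-b)^2,4J^2\big)\ge\mathbb ER^2-CJ^{-1/2}.$$

Apply (T2) with accuracy $J^{-3}$ to the points $(f(z_i),f(\tilde z_i))\in\mathbb R^{2m}$, and integrate the tail probabilities up to $4J^2s$. Simultaneously for all $w\in\mathbb R^m$,

$$\frac1d\sum_i\big(f_u(\tilde z_i)-\langle w,f(z_i)\rangle\big)^2\ge s\,(\mathbb ER^2-CJ^{-1/2}).$$

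Minimizing over $w$, summing over $u$ and taking $J$ large gives (10).

Finally, $\|H_{Y'}\|_{op}$ is always bounded. In case (b), by (2), it is as close to $1$ as we wish with probability at least $1-e^{-cd}$. Both parts follow from (8), (10) and Step 1. ∎

### 7.4 Selecting inputs with prescribed noise

The next proof strengthens a second moment bound by concentration of measure, a device due to Frieze [17].

**Lemma 10.** *For $R>0$ and $\varepsilon\in(0,1)$ there are $\delta,\eta,c>0$ and $b_0$ with the following property. Let $b_0\le b\le\delta d$, let $\|v\|\le R$, and put $I=\|v\|^2/2$. Let $\nu$ be a probability measure on batches with $\|G-G_*\|\le\delta$, such that*

$$(\nu\otimes\nu)\{s<m-\eta\}\le e^{-(I+\varepsilon)b}.$$

*Then, with probability at least $1-e^{-cb}$ over one weight matrix $W$,*

$$\nu\Big\{X:\ \big\|\sqrt{d/b}\;\xi(X)-\Sigma^{1/2}v\big\|\le\varepsilon\Big\}\ge e^{-(I+\varepsilon)b}.$$

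*Proof.* Projecting $v$ onto $\mathcal H$ only lowers $I$, so assume $v=\Sigma^{1/2}w$ with $\|w\|\le CR$. Put $\theta=\sqrt{b/d}\,w$. We choose small constants in this order: $\tau$, then $\gamma$, then $\delta$, $\eta$ and $1/b_0$. The constants implied by $O(\gamma)$ depend only on $n,\sigma,R$.

*Second moment.* Let $E_X$ be the event $\|\xi(X)-\Sigma\theta\|\le\gamma\sqrt{b/d}$. By (5) and Chebyshev's inequality, $\mathbb P_\theta(E_X)\ge\frac12$. On $E_X$ we have $d\langle\theta,\xi\rangle=(2I+O(\gamma))b$, while $dK_G(\theta)=(I+O(\gamma))b$. Hence

$$\mathbb P(E_X)=e^{-(I+O(\gamma))b}.$$

If $s(X,Y)\ge m-\eta$, then every $s_i\ge1-\eta$. By (9), a function of $z$ and a function of $\tilde z$ then have correlation at most $\sqrt\eta$. Expanding the logarithmic moment generating function to second order gives

$$\log\mathbb E\,e^{d\langle\theta,\,\xi(X)+\xi(Y)\rangle}\le(2I+O(\gamma))b .$$

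Markov's inequality yields $\mathbb P(E_X\cap E_Y)\le e^{-(2I-O(\gamma))b}$. For the remaining pairs, use $\mathbb P(E_X\cap E_Y)\le\mathbb P(E_X)$ and the hypothesis on $\nu$. The mass $Q=\nu\{X:E_X\text{ occurs}\}$ therefore satisfies $\mathbb EQ^2\le e^{O(\gamma)b}(\mathbb EQ)^2$. By Paley–Zygmund,

$$\mathbb P\{Q\ge e^{-(I+C\gamma)b}\}\ge e^{-C\gamma b}. \tag{11}$$

*Removing the singularity.* Split $q=q_1+q_2$ with $q_1(z)=q(z)\min(1,\|z\|/\tau)$, and split $\xi=\xi^{(1)}+\xi^{(2)}$ into the corresponding centered averages. By (3), $q_1$ is $C/\tau$-Lipschitz. Since $\|X\|_{op}\le C\sqrt d$, the map $W\mapsto\xi^{(1)}(X)$ is $C/\tau$-Lipschitz for every $X$.

The function $q_2$ is bounded and has variance at most $C\tau^m$. Call $X$ *exceptional* if $\|\xi^{(2)}(X)\|>\frac\varepsilon4\sqrt{b/d}$. For small $\tau$ and $\delta$, Bernstein's inequality bounds the probability of this by $e^{-(I+3)b}$. Let $\mathcal G$ be the event that exceptional batches have $\nu$-mass at most $e^{-(I+2)b}$. Then $\mathbb P(\mathcal G)\ge1-e^{-b}$.

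*Concentration.* Let $\mathcal S$ be the intersection of $\mathcal G$ with the event in (11), so that $\mathbb P(\mathcal S)\ge e^{-2C\gamma b}$. Apply (T1) to $\sqrt d\,W$. With probability at least $1-e^{-cb}$, the matrix $W$ lies in $\mathcal G$ and within $C\sqrt{\gamma b/d}$ of some $\widetilde W\in\mathcal S$.

Take any $X$ for which $E_X$ holds at $\widetilde W$ and which is exceptional for neither matrix. At $W$ it satisfies

$$\|\xi(X)-\Sigma\theta\|\le\big(\gamma+\varepsilon/2+C\sqrt\gamma/\tau\big)\sqrt{b/d}\le\varepsilon\sqrt{b/d}.$$

These batches have mass at least $e^{-(I+C\gamma)b}-2e^{-(I+2)b}\ge e^{-(I+\varepsilon)b}$. ∎

### 7.5 The inner bound

**Lemma 11.** *Fix an integer $T$ and small $\varepsilon,\delta,\eta>0$. There are $C,c>0$ such that for $C\log d\le b\le cd$, every $k$-dimensional family contains a deterministic set of at least $e^{k(\lambda-\varepsilon)b}$ inputs with the following property. With probability at least $1-e^{-cd}$, at every layer $b-T\le\ell\le e^{cd}$, their Gram matrices are within $\delta$ of $G_*$ and distinct inputs have $s\ge m-\eta$.*

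*Proof.* Take the grid of spacing $e^{-(\lambda-\varepsilon)b}$, which has at most $Ce^{k\lambda b}$ points. For small $c$, we can take a union bound in (2) and Lemma 9 over all points, all pairs and $e^{cd}$ layers. By Lemma 6, all Gram matrices stay in $\mathcal K_1$, and they are as close to $G_*$ as required after a bounded number of layers.

At that time, Lemma 9(a) gives $s\ge cd^{-2}e^{-2(\lambda-\varepsilon)b}$ for each pair. By Lemma 9(b), $s$ then grows by a factor of at least $e^{2\lambda-\varepsilon}$ per layer until it exceeds $s_0$. A bounded number of layers later it reaches $m-\eta$, and it never falls below this value again. The number of layers used is at most $\frac{2\lambda-2\varepsilon}{2\lambda-\varepsilon}\,b+O(\log d)\le b-T$. ∎

**Proof of the inner bound in Theorem 2.** The definition of $\Lambda$ gives

$$\mathcal E=\Big\{\sum_{j\ge0}A^j\Sigma^{1/2}v_j:\ \sum_j\|v_j\|^2\le1\Big\}.$$

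So, for small $\varepsilon$ and large $T$, the set $\sqrt{2k\lambda}\,\mathcal E$ is approximated as well as we wish by finitely many points $\sum_{j<T}A^j\Sigma^{1/2}v_j$ with $\sum_j\|v_j\|^2/2\le k(\lambda-2\varepsilon)$. It suffices to reach each of them.

Start from the grid of Lemma 11 with $b=L$. For $j=T-1,\dots,0$, condition on the earlier layers and apply Lemma 10 at layer $L-j$. Use the vector $v_j$, accuracy $\varepsilon/T$, and the uniform measure on the inputs kept so far. Keep those inputs that receive the prescribed noise.

Only diagonal pairs have $s<m-\eta$, and their mass is the reciprocal of the number of inputs kept. Since

$$\sum_{j<T}\big(\|v_j\|^2/2+\varepsilon/T\big)\le k(\lambda-\varepsilon),$$

the hypothesis of Lemma 10 holds at every step, and some input survives. By (7), its rescaled deviation $\sqrt{d/L}\,(G_L-G_*)$ is within $C\varepsilon$ of the target. The total failure probability is at most $e^{-cL}$. This completes the proof of Theorem 2. ∎

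### 7.6 Steering

Over exponentially many layers, a union bound over pairs is no longer possible. We use negative moments of the separation instead, as is done for stochastic flows in [18].

**Lemma 12.** *Let $\sigma$ be monotone, let both Gram matrices lie in $\mathcal K_1$, and let $s>0$. Then $\mathbb E(s/s')^a\le C^a$ for $0\le a\le d/60$.*

*Proof.* *One row.* We claim that for small $t$ there is a function $\varpi$ such that

$$\sup_y\ \mathbb P\big\{\|f(\tilde z)-y\|\le t\sqrt s\ \big|\ z\big\}\le\varpi(z),\qquad \mathbb E\,\varpi(z)\le Ct^{1/5}. \tag{12}$$

Let $u,\tilde u\in\mathbb R^n$ be two outputs of $\phi$ for which the corresponding values of $f$ are within $t\sqrt s$ of $y$. The numbers $\sigma(u_j)-\sigma(\tilde u_j)$ are within $Ct\sqrt s$ of their mean. They are neither all positive nor all negative, because $\sum_j(u_j-\tilde u_j)=0$. So all of them are $O(t\sqrt s)$. The largest coordinate $u_j$ is at least $c$, and monotonicity gives $|u_j-\tilde u_j|\le Ct\sqrt s$ for this $j$. Thus the event in (12) confines one coordinate $\varphi_j(\tilde z)=\phi(U\tilde z)_j$ to an interval of length $Ct\sqrt s$. The coordinate and the interval depend only on $y$.

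Let $e$ be a top unit eigenvector of the conditional covariance of $\tilde z$ given $z$. Its eigenvalue is at least $cs$. Given $z$ and the line $\tilde z+\mathbb Re$, the position of $\tilde z$ on that line has density at most $C/\sqrt s$.

We have $\varphi_j(w)=\langle a_j,w\rangle/\|w\|$ for a fixed $a_j\ne0$. Therefore $\partial_e\varphi_j(w)=Q_j(w)/\|w\|^3$, where

$$Q_j(w)=\langle a_j,e\rangle\|w\|^2-\langle a_j,w\rangle\langle e,w\rangle .$$

Since $m\ge3$, this quadratic form is non-zero, uniformly in $e$. Whiten and diagonalize it, and condition on all coordinates but the one with the largest coefficient. This gives $\mathbb P\{|Q_j(\tilde z)|\le\tau\}\le C\sqrt\tau$. With the Gaussian tail of $\|\tilde z\|$, we get $\mathbb P\{|\partial_e\varphi_j(\tilde z)|<\tau^2\}\le C\sqrt\tau$.

Along each line in direction $e$, the function $Q_j$ is affine, so $\varphi_j$ has at most two monotone pieces. The part of the line where $|\partial_e\varphi_j|\ge\tau^2$ and $\varphi_j$ lies in the given interval has length at most $Ct\sqrt s/\tau^2$. So (12) holds with $\tau=t^{2/5}$ and

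$$\varpi(z)=Ct/\tau^2+\sum_j\mathbb P\{|\partial_e\varphi_j(\tilde z)|<\tau^2\mid z\}.$$

*All rows.* Suppose $s'\le us$ for a small number $u$. By (8), there are a matrix $M$ and a set $J$ of at least $d/2$ rows such that $\|f(\tilde z_i)-Mf(z_i)\|\le C\sqrt{us}$ for $i\in J$. Among the vectors $f(z_i)$, $i\in J$, choose a basis of their span of maximal volume, indexed by $J_0$. Cramer's rule gives $f(z_i)=\sum_{j\in J_0}c_{ij}f(z_j)$ with $|c_{ij}|\le1$. Hence

$$\Big\|f(\tilde z_i)-\sum_{j\in J_0}c_{ij}f(\tilde z_j)\Big\|\le C\sqrt{us}\qquad\text{for } i\in J\setminus J_0 .$$

For fixed $J_0\subset J$, condition on all $z_i$ and on the $\tilde z_j$ with $j\in J_0$. The other rows are independent, so (12) bounds the probability of this event by $(Cu^{1/10})^{d/2-m}$. There are at most $3^d$ pairs $J_0\subset J$. Thus $\mathbb P\{s'\le us\}\le(Cu)^{d/30}$. Integration proves the lemma for $a=d/60$, and Jensen's inequality gives the other values. ∎

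**Proof of Theorem 3.** *Constants.* For small $r$, we can write $\Gamma_{\ell+1}-F(\Gamma_\ell)=r\,\Sigma^{1/2}v_\ell$ with $\|v_\ell\|\le R$, where $R$ depends only on $n$ and $\sigma$. Let $\varepsilon_1$ be a small multiple of $\varepsilon$. Take $\delta$ and $\eta<1$ from Lemma 10 for $(R,\varepsilon_1)$. Shrink $\delta$ so that Lemma 9(b) applies with this $\eta$.

For a small constant $\alpha$, put $a=\alpha d$ and define

$$\Psi=(m/s)^a\,\mathbf 1\{s<m-\eta\},\qquad \mathcal I(\nu)=\iint\Psi\,d\nu\,d\nu .$$

Here $\nu$ is a measure on inputs, and $s$ is evaluated at the current layer. Note that $(\nu\otimes\nu)\{s<m-\eta\}\le\mathcal I(\nu)$.

Consider a pair with Gram matrices within $\delta$ of $G_*$. On the event of Lemma 9(b), $\Psi'\le\kappa^{-a}\Psi$. By Cauchy–Schwarz and Lemma 12, the complement contributes at most $(\Psi+2^a)\,C^ae^{-cd/2}$ to $\mathbb E\Psi'$. For small $\alpha$, there is therefore $\gamma>0$ with $\mathbb E\Psi'\le e^{-4\gamma d}\Psi+e^{-5\gamma d}$. If $\nu$ is carried by such batches, then with probability at least $1-e^{-\gamma d}$,

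$$\mathcal I'\le e^{-3\gamma d}\,\mathcal I+e^{-4\gamma d}. \tag{13}$$

The constant $\gamma$ does not depend on $r$. Choose $r_0$ so small that $2r_0\le\min(\delta,\beta_0,1)$, that $(R^2/2+1)r_0^2\le\gamma$, and that $F$ is a contraction, in the norm of Lemma 6, within distance $2r_0$ of $G_*$.

*Start.* Let $\nu_0$ be uniform on the ball of radius $1/d$ around $x$. Enlarge $\mathcal K$ slightly so that it contains the Gram matrices of these inputs. For fixed $X$, the map $y\mapsto(I-\Pi_X)yP$ is an orthogonal projection of rank $D=m(d-m)$. A product of two unit balls lies in a ball of radius $\sqrt2$. Comparing volumes, the projection has norm at most $u/d$ with $\nu_0$-probability at most $2^{nd/2}u^D$. By (8),

$$\iint(m/s)^a\,d\nu_0\,d\nu_0\le d^{Cd}.$$

In each initial layer, condition the measure on $\|\xi\|\le\varepsilon_1r$. By (2) and Markov's inequality, this set has mass at least $\frac12$ with probability at least $1-e^{-cd}$. The conditioning thus multiplies the double integrals by at most $4$.

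By Lemma 6, the Gram matrices are within $\delta$ of $G_*$ after a bounded number of layers. By Lemma 12, each of these layers multiplies the last integral by at most $C^d$, with probability at least $1-e^{-d}$. From then on (13) applies. At some layer $\ell_0\le C\log d$, we obtain a measure with $\mathcal I\le e^{-\gamma d}$, carried by inputs with $\|G_{\ell_0}-G_*\|\le C\varepsilon_1r$. Redefine $\Gamma_{\ell_0}=G_*$.

*Induction.* Suppose that at layer $\ell\ge\ell_0$ the measure has $\mathcal I\le e^{-\gamma d}$ and is carried by inputs with $\|G_\ell-\Gamma_\ell\|\le\varepsilon r$. It depends only on earlier weights. Lemma 10 applies with $b=r^2d$ and $v=v_\ell$. So, with probability at least $1-e^{-cd}$, inequality (13) holds and the inputs satisfying

$$\big\|\xi_{\ell+1}-\big(\Gamma_{\ell+1}-F(\Gamma_\ell)\big)\big\|\le\varepsilon_1r$$

have mass at least $e^{-\gamma d}$. Condition on them. The new measure has $\mathcal I\le e^{2\gamma d}\cdot2e^{-4\gamma d}\le e^{-\gamma d}$. In the contraction norm $\|\cdot\|_\circ$, the retained inputs satisfy

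$$\|G_{\ell+1}-\Gamma_{\ell+1}\|_\circ\le\rho\,\|G_\ell-\Gamma_\ell\|_\circ+C\varepsilon_1r .$$

Iterating this from $\ell_0$ gives $\|G_{\ell+1}-\Gamma_{\ell+1}\|\le C\varepsilon_1r\le\varepsilon r$, which closes the induction.

After decreasing $c$, a union bound covers $e^{cd}$ layers. Almost every $y$ under the final measure has the required property. ∎

### 7.7 The corollaries and the stability assumption

**Proof of Corollary 4.** The first bound follows from (2), Lemma 6, the estimate $\mathbb E\|\xi\|\le Cd^{-1/2}$ and the boundedness of $G_L$. Theorem 2 gives the second statement for $L\le c_1d$, where $c_1$ is a constant. For larger $L$, only the lower bound needs proof.

Fix a small $\varepsilon$, and use Lemma 11 with $b=\lfloor c_2d\rfloor$ for a small $c_2<c_1/2$. By (2) and Markov's inequality, with probability at least $1-e^{-cd}$, half of the grid has $\|\xi_j\|\le\varepsilon\sqrt{c_2}$ for all $j<L$. By Lemma 6, these inputs satisfy $\|F(G_{L-1})-G_*\|\le C\varepsilon\sqrt{c_2}$. Apply Lemma 10 to them at layer $L$, with $v$ a top eigenvector of $\Sigma$ and $\|v\|^2=\lambda/2$. Some input then has $\|G_L-G_*\|\ge c\sqrt{c_2}$. ∎

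**Proof of Corollary 5.** The matrices $G_0(x(t))$ are within $o(1)$ of $G_0(x)$, so they lie in a compact part of the basin. Let $X,Y$ correspond to $t,t'$. Fewer than $n$ entries of any row change, so $\|Y-X\|\ge c\|t-t'\|$. This difference is supported on at most $k$ rows, and $\|\Pi_Xe_i\|^2\le Cd^{-1/2}$ for every $i$. Hence $\|(I-\Pi_X)Y\|\ge c\|t-t'\|$, and (8) gives $s\ge c\|t-t'\|^2/d$. So $x(t)$ is a $k$-dimensional family.

For the identity, $q=n\,uu^\top$ with $u$ uniform on the unit sphere of $\mathbf 1^\perp$. For $B\in\mathcal H$, we have $\mathbb E[(u^\top Bu)uu^\top]=2B/(m(m+2))$. So $\Sigma$ acts on $\mathcal H$ as $2n^2/(m(m+2))$, and by (14) below $A$ acts as $m/(m+2)$. Summing the geometric series shows that $\Lambda$ acts as $n(n+1)/(2(n-1))$. Finally, $\chi=(m-1)\,\mathbb E\|g\|^{-2}=(n-2)/(n-3)$. ∎

**Proof of Proposition 1.** By [2, Theorem 3.6 and the surrounding discussion], $A$ has at most two non-zero eigenvalues, $a_{\mathbb L}$ and $a_{\mathbb M}$. They are the scalars by which $B\mapsto PA(B)P$ acts on

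$$\mathbb L=\{PDP:\ D\text{ diagonal},\ \operatorname{tr}D=0\},\qquad \mathbb M=\{B=PBP:\ \operatorname{diag}B=0\}.$$

Let $y$ be uniform on the sphere of radius $\sqrt n$ in $\mathbf 1^\perp$. For traceless $B=PBP$, differentiating the Gaussian density gives

$$A(B)=\frac{m}{2n\upsilon}\,\mathbb E\big[(y^\top By)\,\sigma(y)\sigma(y)^\top\big]. \tag{14}$$

For the identity, both eigenvalues equal $m/(m+2)$.

For relu, let $J(u)=\frac1\pi\big(\sqrt{1-u^2}+(\pi-\arccos u)u\big)$. Then [2, Theorem 3.7] states

$$a_{\mathbb M}=\frac n{n+1}\cdot\frac{J'(-1/m)}{1-J(-1/m)},\qquad a_{\mathbb L}=\frac{n-2}{n+1}+\frac{a_{\mathbb M}}{n-1}.$$

Since $0<J'(-1/m)<\frac12$ and $J(-1/m)<\frac1\pi$, both lie in $(0,1)$.

For the other activations, let $n\to\infty$. Then $y_1,\dots,y_4$ converge, with all moments, to independent copies of a standard normal $Z$. The batch mean of $\sigma(y)$ tends to $\mathbb E\sigma(Z)$, and $\upsilon\to\operatorname{Var}\sigma(Z)$. Take the inner product of (14) with $B$, first for the symmetric part of $(e_1-e_2)(e_3-e_4)^\top$ and then for $P(e_1e_1^\top-e_2e_2^\top)P$. Gaussian integration by parts gives

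$$a_{\mathbb M}\to\frac{(\mathbb EZ\sigma(Z))^2}{\operatorname{Var}\sigma(Z)},\qquad a_{\mathbb L}\to\frac{\mathbb E\big[Z\sigma'(Z)\,(\sigma(Z)-\mathbb E\sigma(Z))\big]}{\operatorname{Var}\sigma(Z)} .$$

The first limit lies in $[0,1)$ by Cauchy–Schwarz, since $\sigma$ is not affine. The second lies in $(0,1)$ in each case:

- For tanh and sigmoid, the centered activation is odd, increasing and strictly concave on $(0,\infty)$.
- For sin, the limit equals $2/(e^2-1)$.
- For celu and selu, it is computed from $\mathbb E[e^{jZ};Z<0]=e^{j^2/2}\,\mathbb P\{Z>j\}$ and the derivative of this identity in $j$. The values are $0.860\ldots$ and $0.782\ldots$, respectively. ∎

## 8 Limitations and Future Directions

**Batch size and dimension.** The batch size is fixed, and we do not track how $C$, $c$ and $r_0$ depend on it. The outer bound requires $k\le n-2$. A larger family can meet the set where a neuron has zero variance, and the network is discontinuous there.

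**The saturated regime.** Once depth is comparable to width, Corollary 4 gives only the order of the error. The shape of the attainable set in that regime, and the largest region in which Theorem 3 holds, remain open.

**Precision.** Our inputs depend on the weights, and we give no efficient way to find them. In Theorem 2 they lie on a grid described by $O(L)$ bits. Whether gradient-based attacks reach a constant fraction of the radius in (1) is a natural next question.
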